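\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gradient flow formulations of evolutionary models with fixation: any number of types, without conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

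\begin{document}
\maketitle

\begin{abstract}
Chalub, Monsaingeon, Ribeiro and Souza wrote the two-type Moran process and the Kimura Equation as gradient flows after conditioning on non-fixation.
We show that conditioning is unnecessary once the Wasserstein distance is replaced by a distance built from time changes of the process.
Every Feller process on a compact metric space that is absorbed in uniformly bounded mean time, reversible or not, is the gradient flow of its mean absorption time for such a distance, in the sense of the Evolution Variational Inequality.
This covers the Kimura Equation and the continuous-time Moran and Wright-Fisher processes, without mutation, for any number of types and any smooth frequency-dependent selection.
Under weak selection, the discrete structures converge to the continuous one in the Gromov-Hausdorff sense.
When selection has a potential and genetic drift vanishes, a weighted version of these structures satisfies the Sandier-Serfaty bounds relative to the Shahshahani structure of the Replicator Equation.
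Without selection, genetic drift is the steepest descent of the expected Shannon diversity.
\end{abstract}

\section{Introduction}

\subsection{Background}

Evolution is classically modelled at three levels: by Markov chains such as the Moran and Wright-Fisher processes, by the Kimura Equation, and by the Replicator Equation.
The last level has a local optimisation principle: if selection derives from a potential, the dynamics is its steepest descent in the Shahshahani metric~\cite{Sh}.
Chalub, Monsaingeon, Ribeiro and Souza~\cite{CMRS} asked whether the stochastic models obey such a principle too, whether the three principles are compatible, and how far they extend to multi-type and structured populations.

The obstacle is fixation.
A lost type never returns, whereas the entropic gradient structures of~\cite{Maas,Mie} need reversibility.
In~\cite{CMRS} this is avoided by conditioning the population never to fix.
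The method applies to the Moran process with two types, but neither to more types nor to the Wright-Fisher process.
The convergence of the distances is stated there as a heuristic claim, the speed and slope bounds are left open, and the deterministic limit rests on an assumed large deviation principle.
Casteras and Monsaingeon~\cite{CM} made the conditioned two-type Kimura structure rigorous.
They also explained why the unconditioned equation is not a gradient flow of the natural entropy for the Wasserstein-Shahshahani distance.

The aim of this work is to carry out the programme of~\cite{CMRS} for the unconditioned models, with a different geometry.

\subsection{Gradient flows with fixation and main results}

Let $L$ generate a process $X$ that is absorbed at time $\tau$, and let $c$ be a positive weight on the transient states.
We move a law $p$ by running the clock at each state $x$ at a speed $\sigma(x)$ of either sign, and we measure the result with a linear energy:
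\[
\partial_sp=L^\dagger(\sigma p),\qquad
\|\partial_sp\|^2=\int c\,\sigma^2\,\rd p,\qquad
\cE(p)=\mathbb{E}_p\int_0^\tau c(X_t)\,\rd t .
\]
Since $\frac{\rd}{\rd s}\cE=-\int c\,\sigma\,\rd p$, the steepest descent is $\sigma=1$, which is the process itself.
Taken alone this says little, because every ODE with a strict Lyapunov function is a gradient flow for some metric~\cite{BCF}.
Our results concern the convexity, the stability and the geometric meaning of this particular structure.
\begin{enumerate}
\item \emph{Convexity} (Theorems~\ref{thm:evi} and~\ref{thm:models}).
Consider a Feller process on a compact metric space with bounded mean absorption time.
The laws with given fixation probabilities form a complete geodesic space.
For $c=1$, the mean absorption time is geodesically convex on it, and the process solves the Evolution Variational Inequality (EVI).
Neither reversibility nor a curvature bound is assumed, so every finite absorbing chain is covered.

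\item \emph{Neutral evolution} (Theorem~\ref{thm:shannon}).
Without selection, and for a natural weight, $\cE$ is the expected Shannon diversity, and the metric is the Shahshahani norm of the diffusion matrix.
The Kimura Equation is then the steepest descent among all mean-preserving diffusive motions, not only among its own time changes.
The Moran process satisfies an exact analogue.

\item \emph{Large populations} (Theorems~\ref{thm:stab} and~\ref{thm:large}).
For any number of types and any smooth weak selection, the Moran and Wright-Fisher spaces converge to the Kimura space in the Gromov-Hausdorff sense, and the energies converge.
This follows from a general criterion.

\item \emph{Vanishing drift} (Theorem~\ref{thm:det}).
For every smooth potential $V$ and a suitable weight, the energy differs from $\int V\rd p$ by a functional whose Lipschitz constant tends to zero.
The slopes converge, and the distances are asymptotically bounded below by the Wasserstein-Shahshahani distance.
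This is the compatibility with the Replicator Equation required by the scheme of Sandier and Serfaty~\cite{SS,Se}.
\end{enumerate}

Throughout, time is continuous and there is no mutation.
The distance depends on the generator, and hence on selection, as does the discrete distance of~\cite{CMRS}.
In the last limit we prove a matching upper bound for the distances only for two types, between consecutive equilibria.
We make no claim about the conditioned structures.

\subsection{Outline}

Section~\ref{sec:abs} constructs the gradient structure of an absorbed process.
Section~\ref{sec:models} applies it to the population models.
Section~\ref{sec:comp} treats the two limits, and Section~\ref{sec:concl} concludes.

\subsection{Notations}

The state space $E$ is a compact metric space, whose distance is written $|x-y|$.
The absorbing states form a non-empty closed set $\partial$, and $\tE=E\setminus\partial$.
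We write $C_0$ for the continuous functions on $E$ that vanish on $\partial$, $\cP(E)$ for the probability measures, $\wto$ for weak convergence, and $\|\cdot\|$ for the total variation norm.
Kernels act on functions from the left and on measures from the right, so that $\la pQ,f\ra=\la p,Qf\ra$.
A map is identified with its deterministic kernel.
Tildes denote transient parts: $\widetilde p=\one_{\tE}\,p$ and $\widetilde Qf=Q(\one_{\tE}f)$.

\subsection{State of the art}\label{ssec:art}

We first fix the models.
There are $n\ge2$ types, with frequencies $x$ in the simplex $\Delta\subset\R^n$ and smooth fitnesses $\psi_i(x)$.
Set
\[
r_i=\psi_i-\sum_jx_j\psi_j,\qquad b_i=x_ir_i,\qquad
\Var=\sum_ix_ir_i^2,\qquad a_{ij}=x_i(\delta_{ij}-x_j).
\]
The Replicator Equation is $\dot x=b(x)$.
The Kimura Equation with parameter $\kappa>0$ is the forward equation on $\cP(\Delta)$ of
\begin{equation}\label{eq:kimura}
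L\varphi=\frac\kappa2\,a:\nabla^2\varphi+b\cdot\nabla\varphi,\qquad\varphi\in C^2(\Delta).
\end{equation}
The closure of $L$ generates a Feller semigroup, and the polynomials are a core~\cite[Theorem~8.2.8]{EK}.

The finite models live on $\Delta_N=\Delta\cap N^{-1}\mathbb{Z}^n$.
In the \emph{Moran process}, at rate $\kappa N^2/2$, a uniformly chosen individual is replaced by an independent newborn whose type has law $\s(x)=x+2b(x)/(\kappa N)$.
In the \emph{Wright-Fisher process}, at rate $\kappa N$, all individuals are replaced by independent newborns with law $\s(x)=x+b(x)/(\kappa N)$.
We always assume $\kappa N\ge1+4\max_i\|r_i\|_\infty$, and $N=\infty$ refers to the Kimura Equation.
In all three models $\partial$ is the set of vertices.

For two types, formal variational descriptions of the unconditioned Kimura Equation, and of modified versions of it, appear in~\cite{CCW,LSW,CLW}.
Gromov-Hausdorff convergence of the entropic distances of~\cite{Maas} is proved on the torus in~\cite{GM}.
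It can fail on general meshes, even when the equations converge~\cite{GKM}.

The idea behind our distance comes from second-order transport.
For $L=\partial_{xx}$, $c=1$ and $\sigma\ge0$, it is a martingale transport problem of Huesmann and Trevisan~\cite{HT}.
With signed $\sigma$ it is the \emph{diffusive transport distance} of Matthes, Rott, Savar\'e and Schlichting~\cite{MRSS,MRS}.
Geodesics and gradient flows for signed diffusive transport are also studied in~\cite{BBV}, where a tensor version is discussed.
The closest result we know is in~\cite{MRS}: driftless diffusions on the line are semi-contractive gradient flows of linear energies, formally on $\R$ and rigorously on a lattice.
The contraction criterion found there is the analogue, for those diffusions, of condition~\eqref{eq:weight} below.
A different optimality property of the neutral Wright-Fisher diffusion, among martingales on a finite time horizon, is proved in~\cite{BZ}.

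\section{Absorbed Markov processes}\label{sec:abs}

\subsection{Admissible processes and weights}

\begin{definition}[Admissible processes]
A Feller semigroup $(P_t)$ of Markov kernels on $E$ is \emph{admissible} if $P_t(x,\cdot)=\delta_x$ for $x\in\partial$, and the hitting time $\tau$ of $\partial$ satisfies $\sup_x\mathbb{E}_x\tau\le T$ for some $T<\infty$.
\end{definition}

Every finite chain in which an absorbing state is accessible from each state is admissible.
This includes absorbing models on graphs and models with recombination.
Markov's inequality and the Markov property give
\begin{equation}\label{eq:tail}
\mathbb{P}_x(\tau>t)\le2^{-\lfloor t/2T\rfloor}.
\end{equation}
Hence the Green kernel $G=\int_0^\infty\widetilde P_t\,\rd t$ and the fixation kernel $\Pi=\lim_{t\to\infty}P_t$ are limits in operator norm.
In particular $G$ preserves $C_0$ and $\Pi$ preserves $C(E)$.
If $L$ is the generator, then $LGf=-f$ for $f\in C_0$, $L\Pi f=0$ for $f\in C(E)$, and
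\begin{equation}\label{eq:dynkin}
L\varphi\in C_0,\qquad\varphi=\Pi\varphi-GL\varphi\qquad\text{for }\varphi\in\Dom L .
\end{equation}
The conservation laws split $\cP(E)$ into the invariant, convex, weakly compact sets
\[
\cP_\nu=\{p\in\cP(E):p\Pi=\nu\},\qquad\nu\in\cP(\partial).
\]

\begin{definition}[Weights]
Let $\lambda\in\R$.
A \emph{$\lambda$-weight} is a lower semicontinuous function $c$ with $c=0$ on $\partial$, $0<c_-\le c\le c_+<\infty$ on $\tE$, and
\begin{equation}\label{eq:weight}
P_tc\le e^{-2\lambda t}c\qquad\text{for all }t\ge0 .
\end{equation}
Its \emph{energy} is $\cE(p)=\la p,Gc\ra$.
\end{definition}

The function $\one_{\tE}$ is always a $0$-weight, and its energy is $\mathbb{E}_p\tau$.
If $\bar c\in\Dom L$ is positive and $L\bar c\le-2\lambda\bar c$, then $P_t\bar c\le e^{-2\lambda t}\bar c$, so $\bar c\,\one_{\tE}$ is a $\lambda$-weight.
Every weight is an increasing limit of functions in $C_0$, so $\cE$ is weakly lower semicontinuous.

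\subsection{The distance}

Let $p$ be a finite non-negative measure on $E$, and let $m$ be a finite signed measure on $\tE$.
We set $\A(p,m)=\int c\,\sigma^2\rd p$ if $m=\sigma p$, and $\A(p,m)=+\infty$ if $m$ is not absolutely continuous with respect to $p$.
By the Riesz representation theorem in $L^2(\widetilde p/c)$,
\begin{equation}\label{eq:dual}
\A(p,m)=\sup_{f\in C_0}\big\{2\la m,f\ra-\la p,f^2/c\ra\big\}.
\end{equation}
Here $f^2/c$ is set to zero on $\partial$, and is upper semicontinuous on $E$.
Thus $\A$ is jointly convex, $1$-homogeneous and non-increasing in $p$.
Moreover $\la|m|,\sqrt c\,\ra\le\sqrt{\A(p,m)}$ when $p\in\cP(E)$.

\begin{definition}[Time-change distance]
A \emph{path} is a weakly continuous curve $(p_s)_{s\in[0,1]}$ in $\cP(E)$ together with a measurable \emph{flux} $(m_s)$, such that the \emph{action} $\int_0^1\A(p_s,m_s)\,\rd s$ is finite and
\begin{equation}\label{eq:path}
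p_r\Pi=p_s\Pi,\qquad p_rG-p_sG=\int_r^sm_u\,\rd u\qquad\text{for all }r,s .
\end{equation}
We define $\D^2(p,q)$ as the infimum of the action over paths from $p$ to $q$.
\end{definition}

By~\eqref{eq:dynkin} and the two identities preceding it, \eqref{eq:path} is equivalent to
\begin{equation}\label{eq:weak}
\la p_s-p_r,\varphi\ra=\int_r^s\la m_u,L\varphi\ra\,\rd u\qquad\text{for all }\varphi\in\Dom L .
\end{equation}

\begin{lemma}\label{lem:basic}
$\D$ is a distance with values in $[0,+\infty]$, and $\D^2$ is jointly convex.
Moreover,
\begin{gather}
\sqrt{c_-}\,\|pG-qG\|\le\D(p,q),\qquad|\cE(p)-\cE(q)|\le\sqrt{c_+}\,\D(p,q),\label{eq:lower}\\
\D(p,pP_t)\le\int_0^t\la pP_u,c\ra^{1/2}\,\rd u .\label{eq:speed}
\end{gather}
\end{lemma}

\begin{proof}
Given a path and $\epsilon>0$, reparametrise it proportionally to $\int_0^s(\sqrt\A+\epsilon)$.
The new path has $\sqrt\A\le\epsilon+\int_0^1\sqrt{\A(p_s,m_s)}\,\rd s$ almost everywhere.
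So $\D$ is also the infimum of the length $\int\sqrt\A$, which does not depend on the parametrisation.
Reversal and concatenation give symmetry and the triangle inequality.
Convex combinations of paths are paths, so $\D^2$ is convex.

The bounds~\eqref{eq:lower} follow from~\eqref{eq:path}.
If $\D(p,q)=0$, then $pG=qG$ and $p\Pi=q\Pi$, so $p=q$ by~\eqref{eq:dynkin} and the density of $\Dom L$.
Finally, $u\mapsto pP_u$ has flux $p\widetilde P_u$, which gives~\eqref{eq:speed}.
\end{proof}

We state the compactness of paths for varying processes, since it will be used again in Section~\ref{sec:comp}.

\begin{lemma}\label{lem:compact}
Consider admissible processes on closed sets $E_N$, with $\partial\subset E_N\subset E$, and define $\D_N$ with the restriction of $c$.
Assume that
\begin{equation}\label{eq:GPi}
\sup_{E_N}|G_Nf-Gf|\to0\ \ (f\in C_0),\qquad
\sup_{E_N}|\Pi_Nf-\Pi f|\to0\ \ (f\in C(E)).
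\end{equation}
If $p_N\wto p$, $q_N\wto q$ and $\Lambda=\liminf\D_N(p_N,q_N)<\infty$, then some path from $p$ to $q$ has action at most $\Lambda^2$.
\end{lemma}

\begin{proof}
Along a subsequence there are paths $(p^N,m^N)$ from $p_N$ to $q_N$ with $\A(p^N_s,m^N_s)\le\Lambda^2+o(1)$ for almost every $s$.
In particular $\|m^N_s\|$ is uniformly bounded.
For $\varphi\in\Dom L$, the functions $\varphi_N=\Pi_N\varphi-G_NL\varphi$ converge uniformly to $\varphi$, and
\begin{equation}\label{eq:weakN}
\la p^N_s-p^N_r,\varphi_N\ra=\int_r^s\la m^N_u,L\varphi\ra\,\rd u .
\end{equation}
By the Arzel\`a-Ascoli theorem and the density of $\Dom L$, a further subsequence satisfies $p^N_s\wto p_s$ for all $s$, with a weakly continuous limit.
We may also assume that $m^N_s\,\rd s$ converges to a measure $\mathfrak m$ on $[0,1]\times\tE$, against all continuous $f(s,x)$ that vanish for $x\in\partial$.
For such $f$, \eqref{eq:dual} and the upper semicontinuity of $f^2/c$ give
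\[
2\la\mathfrak m,f\ra-\int_0^1\la p_s,f^2/c\ra\,\rd s\le\Lambda^2 .
\]
By the Riesz theorem, $\mathfrak m=\sigma_sp_s\,\rd s$ with $\iint c\,\sigma_s^2\,\rd p_s\,\rd s\le\Lambda^2$.
The bound on $\|m^N_s\|$ lets us pass to the limit in~\eqref{eq:weakN}, which gives~\eqref{eq:weak}.
\end{proof}

\begin{proposition}\label{prop:metric}
The distance $\D$ is weakly lower semicontinuous, and $\D(p,q)<\infty$ if and only if $p\Pi=q\Pi$.
In that case $p$ and $q$ are joined by an \emph{optimal} path, along which $\A(p_s,m_s)=\D^2(p,q)$ for almost every $s$.
Each $(\cP_\nu,\D)$ is a complete geodesic space of diameter at most $14T\sqrt{c_+}$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:compact}, for a constant sequence of processes, gives lower semicontinuity and a minimising path.
This path satisfies $\int\A=\D^2\le(\int\sqrt\A)^2$, so $\A$ is constant and the path is a geodesic.
By~\eqref{eq:tail}, \eqref{eq:speed} and lower semicontinuity,
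\[
\D(p,p\Pi)\le2T\sqrt{c_+}\sum_{k\ge0}2^{-k/2}\le7T\sqrt{c_+}.
\]
This proves the statements on finiteness and diameter.
A Cauchy sequence has a weak cluster point, and converges to it by lower semicontinuity.
\end{proof}

\subsection{Gradient flow formulation}

In Wasserstein geometry the flux is a vector field, and moving it with the semigroup produces a curvature term.
Here the flux is a scalar measure, and it is moved by the same kernel as the law.
The following elementary inequality therefore takes the place of a curvature bound.

\begin{lemma}\label{lem:kernel}
If $Q$ is a Markov kernel and $m=\sigma p$, then
\[
\A(pQ,m\widetilde Q)\le\int(Qc)\,\sigma^2\,\rd p .
\]
\end{lemma}

\begin{proof}
For $f\in C_0$ we have $2\sigma(x)f(y)-(f^2/c)(y)\le c(y)\sigma(x)^2$.
Integrate against $p(\rd x)Q(x,\rd y)$ and use~\eqref{eq:dual}.
\end{proof}

\begin{theorem}[Gradient flow structure for absorbed processes]\label{thm:evi}
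Let $(P_t)$ be admissible, and let $c$ be a $\lambda$-weight.
For all $\nu$, all $p,q\in\cP_\nu$ and all $t\ge0$,
\begin{equation}\label{eq:evi}
\frac12\frac{\rd^+}{\rd t}\D^2(pP_t,q)+\frac\lambda2\D^2(pP_t,q)\le\cE(q)-\cE(pP_t),
\end{equation}
where $\rd^+/\rd t$ is the upper right derivative.
The metric slope of the energy is $|\partial\cE|(p)=\la p,c\ra^{1/2}$.
\end{theorem}

\begin{proof}
By the semigroup property it suffices to take $t=0$.
Let $(p_s,m_s=\sigma_sp_s)$ be an optimal path from $q$ to $p$.
Following the Eulerian method of~\cite{OW,DS}, we consider the curve $s\mapsto p_sP_{st}$, which joins $q$ to $pP_t$.

For $\varphi\in\Dom L$, the map $s\mapsto P_{st}\varphi$ is $C^1$ in $C(E)$ and continuous in the graph norm of $L$.
So~\eqref{eq:weak} shows that $s\mapsto\la p_s,P_{st}\varphi\ra$ is Lipschitz, with derivative
\[
\la m_s+tp_s,LP_{st}\varphi\ra=\big\la(m_s+t\widetilde p_s)\widetilde P_{st},L\varphi\big\ra .
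\]
The new curve thus has flux $(m_s+t\widetilde p_s)\widetilde P_{st}$.
By Lemma~\ref{lem:kernel} and~\eqref{eq:weight},
\begin{align*}
\D^2(pP_t,q)&\le\int_0^1e^{-2\lambda st}\int c\,(\sigma_s+t)^2\,\rd p_s\,\rd s\\
&=(1-\lambda t)\,\D^2(p,q)+2t\int_0^1\la m_s,c\ra\,\rd s+O(t^2).
\end{align*}
By~\eqref{eq:path}, the last integral equals $\cE(q)-\cE(p)$.
This proves~\eqref{eq:evi}.

Lower semicontinuity of $c$ and~\eqref{eq:weight} give $\la pP_t,c\ra\to\la p,c\ra$ as $t\to0$.
Hence
\[
\D(p,pP_t)\le t\la p,c\ra^{1/2}+o(t),\qquad\cE(p)-\cE(pP_t)=t\la p,c\ra+o(t),
\]
and so $|\partial\cE|(p)\ge\la p,c\ra^{1/2}$.
The first of these estimates, the triangle inequality and~\eqref{eq:evi} give
\[
\cE(p)-\cE(q)\le\la p,c\ra^{1/2}\D(p,q)-\frac\lambda2\D^2(p,q),
\]
which is the opposite bound.
\end{proof}

The general theory of the EVI now applies.
The energy is $\lambda$-convex along every geodesic~\cite{DS}.
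We have $\D(pP_t,qP_t)\le e^{-\lambda t}\D(p,q)$, and $t\mapsto pP_t$ is the only curve of maximal slope starting from $p$~\cite[Theorem~3.5 and Section~4]{MS}.

\subsection{Minimising movements and JKO schemes}

By weak compactness and lower semicontinuity, the scheme
\begin{equation}\label{eq:jko}
p^{k+1}\in\operatorname*{arg\,min}_{q}\Big\{\frac1{2h}\D^2(p^k,q)+\cE(q)\Big\}
\end{equation}
has a solution for every $p^0$ and $h>0$.
Whenever an EVI flow exists, the scheme converges to it as $h\to0$; for $\lambda=0$ the error at time $t=kh$ is at most $\sqrt{th}\,|\partial\cE|(p^0)$~\cite[Section~5 and (1.9)]{MS}.
For $c=\one_{\tE}$ we obtain the bound $\D(p^k,p^0P_t)\le\sqrt{th}$, whatever the process.
On a finite space the scheme is itself a Markov chain.
As in~\cite{HT}, it is described by a porous medium equation.

\begin{proposition}
Let $E$ be finite and $c=\one_{\tE}$.
Let $\theta$ solve $\partial_t\theta=\frac12L(\theta^2)$ with $\theta_0=\one_{\tE}$.
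Then $0\le\theta\le1$, and the unique minimiser in~\eqref{eq:jko} is the law at time $h$ of the chain with initial law $p^k$ and generator $\theta_{h-s}(x)L$ at time $s$.
\end{proposition}

\begin{proof}
The maximum principle gives $0\le\theta\le1$, and hence global existence.
The function $\xi_t=G\theta_t$ satisfies $L\xi=-\theta$ and $\partial_t\xi=-\theta^2/2$.
Along a path from $p^k$, parametrised by $[0,h]$,
\[
\frac{\rd}{\rd s}\la p_s,\xi_{h-s}\ra+\frac12\A(p_s,\sigma_sp_s)=\frac12\int_{\tE}(\sigma_s-\theta_{h-s})^2\,\rd p_s .
\]
So $\cE(p_h)+\frac12\int_0^h\A\ge\la p^k,\xi_h\ra$, with equality exactly when $m_s=\theta_{h-s}p_s$ for almost every $s$.
For given endpoints, the least value of $\int_0^h\A$ is $\D^2/h$, and it is attained.
\end{proof}

\section{The Moran, Wright-Fisher and Kimura models}\label{sec:models}

\subsection{Fixation times and Green kernels}

In both finite models the infinitesimal mean of the jumps is $b$.
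Their infinitesimal second moment is at most $\kappa+\Var/(\kappa N)$.
Taylor's formula therefore gives, for all $N\le\infty$,
\begin{equation}\label{eq:taylor}
|L_N\varphi-b\cdot\nabla\varphi|\le C\|\varphi\|_{C^2}\Big(\kappa+\frac{\Var}{\kappa N}\Big).
\end{equation}
For fixed $\kappa$, the next order gives $L_N\varphi\to L\varphi$ uniformly for polynomials $\varphi$.
By Trotter's theorem~\cite[Theorem~1.6.1]{EK},
\begin{equation}\label{eq:trotter}
\sup_{\Delta_N}|P^N_tf-P_tf|\to0\qquad\text{for all }t\ge0,\ f\in C(\Delta).
\end{equation}
We also need an estimate in total variation.
We denote by $K(x)$ the number of types present at $x$.

\begin{lemma}\label{lem:green}
Fix $\kappa$ and $\psi$.
There is a constant $C$ such that, for both finite models and all large $N$,
\[
\|G_N(x,\cdot)-G_N(y,\cdot)\|\le C|x-y|^{1/2}\qquad\text{for all }x,y\in\Delta_N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the type selection probabilities.}
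Let $z=\frac12|x-y|_1=1-\sum_i\min(x_i,y_i)$.
Since $b$ is Lipschitz, $\frac12|\s(x)-\s(y)|_1\le z+Cz/N$.
Since $\s_i(x)\ge(1-C/N)x_i$, the same quantity is at most $z+C(1-z)/N$.
Also $|r_i|\le C(1-x_i)$.
So there is $B>0$ such that
\begin{equation}\label{eq:B}
|\s_i-x_i|\le\frac BNx_i(1-x_i),\qquad
\frac12|\s(x)-\s(y)|_1\le\s^*(z):=z+\frac BNz(1-z).
\end{equation}
For $N\ge B$ the function $\s^*$ is increasing on $[0,1]$.

\emph{Step 2: a Lyapunov function.}
This step uses only the first bound in~\eqref{eq:B}.
Fix a state with $w=x_i\in[1/N,1-1/N]$, and let $\epsilon=\s_i-w$.
Let $\mu_k$ be the event rate times the $k$-th moment of the increment of $x_i$.
For the Moran process,
\[
\mu_1=\tfrac\kappa2N\epsilon,\qquad\mu_2=\tfrac\kappa2\big[2w(1-w)+\epsilon(1-2w)\big],\qquad|\mu_3|\le\mu_2/N .
\]
For the Wright-Fisher process, with $v=\s_i(1-\s_i)$,
\[
\mu_1=\kappa N\epsilon,\qquad\mu_2=\kappa(v+N\epsilon^2),\qquad
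\mu_3=\kappa\Big[\frac{v(1-2\s_i)}N+3\epsilon v+N\epsilon^3\Big].
\]
In both cases, for large $N$,
\[
\mu_2\ge\frac\kappa2w(1-w),\qquad|\mu_1|\le2B\mu_2,\qquad|\mu_3|\le\frac{1+3Bw}N\mu_2\le\frac32w\mu_2 .
\]

Let $\beta=16B$ and $u(w)=\int_0^we^{-\beta y}y^{-1/2}\,\rd y$.
Then
\[
u''=-\Big(\beta+\frac1{2w}\Big)u',\qquad
u'''=\Big(\beta^2+\frac\beta w+\frac3{4w^2}\Big)u',\qquad u''''<0 .
\]
Thus $u$ lies below its Taylor polynomials of degree three.
For large $N$,
\begin{align*}
L_N[u(x_i)]&\le u'\mu_2\Big[\frac\beta8-\frac\beta2-\frac1{4w}+\frac{\beta^2(1+3B)}{6N}+\frac\beta4+\frac3{16w}\Big]\\
&\le-\frac{u'\mu_2}{16w}\le-\gamma(1-x_i),\qquad\gamma:=\frac{\kappa e^{-\beta}}{32}.
\end{align*}
When $x_i\in\{0,1\}$ the left side vanishes.
So each $u(X_i)$ is a supermartingale, and $L_N\sum_iu(x_i)\le-\gamma(K-1)$.
Optional stopping gives
\begin{equation}\label{eq:lyap}
\mathbb{E}_x\tau\le\frac1\gamma\Big(\sum_iu(x_i)-u(1)\Big)\le T:=\frac{2n}\gamma,\qquad
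\mathbb{P}_x(\text{type $i$ fixes})\le\frac{u(x_i)}{u(1)} .
\end{equation}

\emph{Step 3: a coupling.}
Label the individuals of two populations $X$ and $Y$, started at $x$ and $y$, so that their types agree outside a set of $Nz$ \emph{marked} labels.
Use the same event times in both populations, and replace the same labels.
Let $Z$ be the current fraction of marked labels, so that $Z\ge\frac12|X-Y|_1$.

By~\eqref{eq:B}, the two types of each newborn can be drawn from $\s(X)$ and $\s(Y)$ so that they agree outside an event of probability exactly $\s^*(Z)$.
Mark the newborn on this event.
Then $Z$ is the two-type model with selection probability $\s^*$, and Step~2 applies to it.
Let $\tau_Z$ be its absorption time.
If $Z_{\tau_Z}=0$, the two populations coincide after $\tau_Z$.
So for $|f|\le1$, the strong Markov property and~\eqref{eq:lyap} give
\[
|G_Nf(x)-G_Nf(y)|\le2\,\mathbb{E}\tau_Z+2T\,\mathbb{P}(Z_{\tau_Z}=1)\le\Big(\frac2\gamma+\frac{2T}{u(1)}\Big)u(z).
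\]
Since $u(z)\le2\sqrt z$, the proof is complete.
\end{proof}

\subsection{Gradient flow formulation}

\begin{theorem}\label{thm:models}
For any number of types and any smooth fitnesses, the three models of Subsection~\ref{ssec:art} are admissible.
Theorem~\ref{thm:evi} applies to them with each of the weights
\[
\one_{\tE},\qquad K-1,\qquad c_\kappa:=(\Var+\kappa)\one_{\tE}.
\]
For the first two weights $\lambda=0$.
For the third, $\lambda$ can be chosen depending only on $\psi$, and not on $N$ or $\kappa$.
\end{theorem}

\begin{proof}
In the finite models $\s_i\ge x_i/2$, so every type present can fix.
For the Kimura Equation, \eqref{eq:trotter}, \eqref{eq:lyap} and Fatou's lemma give $\int_0^\infty P_tf\,\rd t\le T$ for all $f\in C_0$ with $0\le f\le1$.
Hence $\mathbb{E}_x\tau\le T$.

The function $K$ is lower semicontinuous.
Since $L_Nx_i=x_ir_i$, Gronwall's lemma shows that an absent type stays absent.
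So $K-1$ is a $0$-weight.
Finally,
\[
b\cdot\nabla\Var=\sum_ix_ir_i^3+2\sum_ib_i\,(b\cdot\nabla r_i)\le C\Var .
\]
By~\eqref{eq:taylor} and $\kappa N\ge1$, we get $L_N(\Var+\kappa)\le C(\Var+\kappa)$, with $C$ depending only on $\psi$.
\end{proof}

\subsection{Interlude: neutral evolution and Shannon diversity}

In this subsection $b=0$, and we choose the unit of time so that $\kappa=2$.
The structure can then be described without reference to the generator.

Call a symmetric matrix $S$ \emph{tangent} at $x$ if its rows sum to zero and $S_{ij}=0$ whenever $x_ix_j=0$.
The Shahshahani metric $\sum_i\rd x_i^2/x_i$ induces on these matrices the scalar product
\[
(S,S')_x=\sum_{x_ix_j>0}\frac{S_{ij}S'_{ij}}{x_ix_j}.
\]
It satisfies $(S,a)_x=\sum_{x_i>0}S_{ii}/x_i$ and $|a|_x^2=K(x)-1$.

A field of tangent matrices defines the operator $L^S\varphi=S:\nabla^2\varphi$ on $\Delta$.
On $\Delta_N$ it defines
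\[
L^S_N\varphi(x)=-N^2\sum_{i\ne j}S_{ij}\Big[\varphi\Big(x+\frac{e_i-e_j}N\Big)-\varphi(x)\Big].
\]
The choice $S=a$ gives the Kimura and Moran generators.
With $H_k=\sum_{j=1}^k1/j$, the Shannon diversity and its finite-population version are
\[
\Phi_\infty(x)=-\sum_ix_i\log x_i,\qquad\Phi_N(x)=\sum_ix_i\,(H_N-H_{Nx_i}).
\]
They satisfy $|\Phi_N-\Phi_\infty|\le n/N$ on $\Delta_N$.

\begin{theorem}\label{thm:shannon}
Let $N\le\infty$.
Let $(p_t)_{t\in[0,\bar t]}$ be a weakly continuous curve of laws that solves the forward equation of $L^{S_t}_N$ against $C^2$ test functions, where $S$ is a Borel tangent field with $\iint|S_t|_x^2\,\rd p_t\,\rd t<\infty$.
Then
\[
\la p_{\bar t},\Phi_N\ra+\frac12\int_0^{\bar t}\!\!\int\big(|S_t|_x^2+K-1\big)\,\rd p_t\,\rd t\ \ge\ \la p_0,\Phi_N\ra .
\]
Equality holds if and only if $S=a$ almost everywhere for $p_t\,\rd t$, and then $p$ is the neutral Moran or Kimura evolution.
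For these two models, the energy of the weight $K-1$ is $\la p,\Phi_N\ra$.
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{eq:chain}
\la p_{\bar t}-p_0,\Phi_N\ra=-\int_0^{\bar t}\!\!\int(S_t,a)_x\,\rd p_t\,\rd t .
\end{equation}
For finite $N$, the second difference of $k\mapsto kH_k$ is $1/k$, so $L^S_N\Phi_N=-(S,a)_x$.
For $N=\infty$, use the test function $-\sum_i(x_i+\delta)\log(x_i+\delta)$.
Its image under $L^S$ is $-\sum_iS_{ii}/(x_i+\delta)$, which is bounded in absolute value by $\sqrt n\,|S|_x$.
Dominated convergence as $\delta\to0$ proves the claim.

By~\eqref{eq:chain}, the two sides of the inequality differ by $\frac12\iint|S_t-a|_x^2\,\rd p_t\,\rd t$.
If $S=a$, then $p_t=p_0P_t$, because $C^2$ is a core.
Taking $S=a$ and $\bar t\to\infty$ in~\eqref{eq:chain} gives $G_N(K-1)=\Phi_N$.
\end{proof}

The appearance of $\Phi_\infty$ in the mean times of loss of types is classical~\cite{Lit}.
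Since $|\sigma a|_x^2=(K-1)\sigma^2$, our distance for the weight $K-1$ is obtained by restricting the Shahshahani cost to the isotropic fields $S=\sigma a$.
With two types, every tangent field is of this form.

\section{Variational structures and their compatibility}\label{sec:comp}

\subsection{Convergence of absorbed processes}

Let $\partial$ be finite, and let $E_N$ be finite sets with $\partial\subset E_N\subset E$.
Let $\vartheta_N:E\to E_N$ be Borel maps that converge uniformly to the identity.
We consider admissible processes on $E_N$ and on $E$, and a function $c$ that is a $\lambda$-weight for all of them.
We assume:
\begin{enumerate}
\item[(H1)] $\sup_{E_N}|P^N_tf-P_tf|\to0$ for all $t\ge0$ and $f\in C(E)$;
\item[(H2)] $\|G_N(x,\cdot)-G_N(y,\cdot)\|\le\omega(|x-y|)$, for a bounded concave modulus of continuity $\omega$ independent of $N$;
\item[(H3)] $c\circ\vartheta_N\to c$ pointwise on $\tE$, and $\sup_{E_N}|G_Nc-Gc|\to0$.
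\end{enumerate}

Taking $y\in\partial$ in (H2) bounds the mean absorption times by $T=\sup\omega$.
So~\eqref{eq:tail} holds uniformly in $N$, and (H1) implies~\eqref{eq:GPi}.
By testing against $C_0$, we see that $G$ also satisfies (H2).

For a signed measure $\gamma$, let $\|\gamma\|_\omega$ be the supremum of $\la\gamma,g\ra$ over the functions $g\in C_0$ with modulus $\omega$.
These functions form a compact set.
Hence $\|\gamma_N\|_\omega\to0$ whenever $\gamma_N$ is bounded and tends to zero against $C_0$.
A function on $E_N$ with modulus $\omega$ extends to $E$ with the same modulus.
So, for measures on $E_N$ and on $E$ respectively,
\begin{equation}\label{eq:omega}
\|\gamma G_N\|\le\|\gamma\|_\omega,\qquad\|\gamma G\|\le\|\gamma\|_\omega .
\end{equation}

\begin{remark}\label{rmk:H3}
If $c=\bar c\,\one_{\tE}$ with $\bar c\in C(E)$, then (H3) follows from (H1) and (H2).
Indeed, let $U$ be the set of transient points at distance less than $\delta$ from $\partial$.
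The strong Markov property at the entrance time of $U$ gives $G_N\one_U\le\omega(\delta)$ and $G\one_U\le\omega(\delta)$.
Moreover $c$ differs from a function of $C_0$ by at most $c_+\one_U$, so~\eqref{eq:GPi} applies.
\end{remark}

From now on we fix $\nu\in\cP(\partial)$ with $\nu_*:=\min_{x\in\partial}\nu(\{x\})>0$.
A small flux can be made cheap by adding a little mass where it is supported.
For a non-negative measure $\bar e$ on $\tE$, set
\[
\rho[\bar e]=\nu+\nu_*\frac{\bar e-\bar e\,\Pi}{\|\bar e\|}\in\cP_\nu,\qquad\rho[0]=\nu .
\]
Then, for $\delta>0$,
\begin{equation}\label{eq:pad}
\A(\delta\rho[\bar e],e)\le\frac{c_+\|\bar e\|^2}{\delta\nu_*}\qquad\text{whenever }|e|\le\bar e .
\end{equation}
The same construction on $E_N$ gives measures $\rho_N[\bar e]\in\cP^N_\nu$.

\begin{lemma}\label{lem:holder}
There is $C=C(T,c_+,\nu_*)$ such that $\D(p,q)\le C\|pG-qG\|^{1/2}$ on $\cP_\nu$, and likewise on each $\cP^N_\nu$.
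In particular $(\cP_\nu,\D)$ is compact, and its topology is the weak topology.
\end{lemma}

\begin{proof}
We may assume $e=pG-qG\ne0$.
Let $\delta=\|e\|/2T\le1$ and $\rho=\rho[|e|]$.
The curve $(1-\delta)((1-s)p+sq)+\delta\rho$ has flux $(1-\delta)e$.
By~\eqref{eq:pad}, its action is at most $2Tc_+\|e\|/\nu_*$.
By convexity and Proposition~\ref{prop:metric},
\[
\D^2\big(p,(1-\delta)p+\delta\rho\big)\le\delta\,\D^2(p,\rho)\le\delta\,(14T)^2c_+,
\]
and the same holds for $q$.
The triangle inequality gives the estimate.
By~\eqref{eq:omega}, the identity is then continuous from the weakly compact set $\cP_\nu$ to $(\cP_\nu,\D)$, so it is a homeomorphism.
\end{proof}

\begin{theorem}\label{thm:stab}
Assume (H1)--(H3) and $\nu_*>0$.
Let $p_N,q_N\in\cP^N_\nu$ converge weakly to $p$ and $q$.
Then $p,q\in\cP_\nu$ and
\[
\D_N(p_N,q_N)\to\D(p,q),\qquad\cE_N(p_N)\to\cE(p),\qquad
\liminf|\partial\cE_N|(p_N)\ge|\partial\cE|(p).
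\]
Every $p\in\cP_\nu$ is such a limit, and $(\cP^N_\nu,\D_N)\to(\cP_\nu,\D)$ in the Gromov-Hausdorff sense.
\end{theorem}

\begin{proof}
By~\eqref{eq:GPi} we have $p,q\in\cP_\nu$.
The energies converge by (H3), since $Gc$ is continuous.
The slope bound follows from Theorem~\ref{thm:evi} and the lower semicontinuity of $c$.
Lemma~\ref{lem:compact} gives $\liminf\D_N(p_N,q_N)\ge\D(p,q)$.
For the opposite bound, fix $\delta\in(0,\frac12)$ with $1+2\lambda\delta>0$, and an optimal path $(p_s,m_s)$ from $p$ to $q$.

\emph{Step 1: reduction to finitely many measures.}
Extend $p_s$ to an even and $m_s$ to an odd $2$-periodic function of $s$.
Then~\eqref{eq:path} holds for all real $r,s$.
Convolution with the Fej\'er kernel of degree $\ell$ gives a path in $\cP_\nu$ of the form
\[
\bar p_s=\sum_{k=0}^\ell\cos(k\pi s)\,\mu_k,\qquad
\bar m_s=\bar\sigma_s\bar p_s=\sum_{k=1}^\ell k\pi\sin(k\pi s)\,\mu_kG,
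\]
where the $\mu_k$ are finite signed measures.
The kernel is a probability density, so~\eqref{eq:dual} gives $\A(\bar p_s,\bar m_s)\le\D^2(p,q)$.
We fix $\ell$ so large that $\|\bar p_0-p\|_\omega\le\delta$ and $\|\bar p_1-q\|_\omega\le\delta$.

\emph{Step 2: discretisation.}
Let $R_N=\delta^{-1}\int_0^\infty e^{-t/\delta}P^N_t\,\rd t$.
Then $R_Nc\le(1+2\lambda\delta)^{-1}c$, and
\begin{equation}\label{eq:res}
R_NG_N=G_N\widetilde R_N=G_N-\delta\widetilde R_N .
\end{equation}
In particular $\|\gamma\widetilde R_N\|\le2\delta^{-1}\|\gamma\|_\omega$, by~\eqref{eq:omega}.
Set $\hat p_s=\bar p_s\vartheta_NR_N$ and $\hat m_s=\bar m_s\vartheta_N\widetilde R_N$.
Lemma~\ref{lem:kernel}, (H3) and dominated convergence give
\begin{equation}\label{eq:hat}
\int_0^1\A(\hat p_s,\hat m_s)\,\rd s
\le\frac{\iint(c\circ\vartheta_N)\,\bar\sigma_s^2\,\rd\bar p_s\,\rd s}{1+2\lambda\delta}
\le\frac{\D^2(p,q)+o(1)}{1+2\lambda\delta}.
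\end{equation}
By~\eqref{eq:res} we have $-\partial_s\hat p_sG_N=\hat m_s+e_s$, where
\[
e_s=\sum_{k=1}^\ell k\pi\sin(k\pi s)\,\gamma_{k,N}\widetilde R_N,\qquad
\gamma_{k,N}=\mu_k\vartheta_NG_N-\mu_kG\vartheta_N .
\]
Each $\gamma_{k,N}$ is bounded, and tends to zero against $C_0$ by~\eqref{eq:GPi}.
So the measure $\bar e_N=\sum_kk\pi|\gamma_{k,N}\widetilde R_N|$ dominates every $|e_s|$, and $\|\bar e_N\|\to0$.

\emph{Step 3: correction.}
Set
\[
p^N_s=(1-2\delta)\hat p_s+\delta\rho_N[\bar e_N]+\big[(1-\delta)\nu-(1-2\delta)\hat p_s\Pi_N\big].
\]
On the finite set $\partial$ we have $\hat p_s\Pi_N=\bar p_s\vartheta_N\Pi_N\to\nu$, uniformly in $s$.
So the bracket is non-negative for large $N$, and $p^N_s\in\cP^N_\nu$.
The bracket is carried by $\partial$, so the flux of $p^N$ is $(1-2\delta)(\hat m_s+e_s)$.
Minkowski's inequality, \eqref{eq:pad} and~\eqref{eq:hat} give
\[
\limsup\D_N(p^N_0,p^N_1)\le(1+2\lambda\delta)^{-1/2}\,\D(p,q).
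\]
At the first endpoint, \eqref{eq:omega} and~\eqref{eq:res} give
\[
\|(p^N_0-p_N)G_N\|\le3T\delta+\delta+\|\bar p_0\vartheta_N-p_N\|_\omega\le(3T+2)\delta+o(1).
\]
The same holds at the second endpoint.
By Lemma~\ref{lem:holder},
\[
\limsup\D_N(p_N,q_N)\le(1+2\lambda\delta)^{-1/2}\,\D(p,q)+C\sqrt\delta ,
\]
and we let $\delta\to0$.

\emph{Step 4: Gromov-Hausdorff convergence.}
If $\delta_N\to0$ slowly enough, then
\[
\iota_N(p)=(1-\delta_N)\,p\vartheta_N+\big[\nu-(1-\delta_N)\,p\vartheta_N\Pi_N\big]
\]
maps $\cP_\nu$ into $\cP^N_\nu$ for large $N$.
Moreover $\iota_N(p^{(N)})\wto p$ whenever $p^{(N)}\wto p$.
The convergence of distances proved above also holds along subsequences.
So, by weak compactness and the weak continuity of $\D$,
\[
\sup_{p,q\in\cP_\nu}\big|\D_N(\iota_Np,\iota_Nq)-\D(p,q)\big|\to0,\qquad
\sup_{q\in\cP^N_\nu}\ \inf_{p\in\cP_\nu}\D_N(q,\iota_Np)\to0 .
\]
Thus $\iota_N$ is an $\epsilon_N$-isometry with $\epsilon_N\to0$.
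\end{proof}

\subsection{The large population limit $N\to\infty$}

\begin{theorem}\label{thm:large}
Fix $\kappa>0$, any number of types and any smooth fitnesses.
Use the weight $\one_{\tE}$ or $c_\kappa$.
For every vector $\nu$ of fixation probabilities, the conclusions of Theorem~\ref{thm:stab} hold for the Moran process and for the Wright-Fisher process, with the Kimura Equation as limit.
For the neutral Moran process they also hold with the weight $K-1$.
\end{theorem}

\begin{proof}
Let $\vartheta_N(x)$ be a point of $\Delta_N$ nearest to $x$ within the smallest closed face containing $x$.
Condition (H1) is~\eqref{eq:trotter}, and (H2) is Lemma~\ref{lem:green}.
For the first two weights, (H3) is Remark~\ref{rmk:H3}.
For the third, $K(\vartheta_Nx)=K(x)$ for large $N$, and $G_N(K-1)=2\Phi_N/\kappa$ by Theorem~\ref{thm:shannon}.
This settles the case $\nu_*>0$.

A type that is present fixes with positive probability.
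For the Kimura Equation this follows from $Le^{\beta x_i}\ge0$ for large $\beta$.
So in general the laws in $\cP_\nu$ and $\cP^N_\nu$ are carried by the face spanned by the support of $\nu$.
We apply the previous case on that face; if it is a vertex, there is nothing to prove.
\end{proof}

\subsection{The deterministic limit $\kappa\to0$}

Assume now that $\psi_i=-\partial_iV$ for a smooth potential $V$.
Then $b=-a\nabla V$ and $b\cdot\nabla V=-\Var$.
The Shahshahani distance $\mathsf d(x,y)=2\arccos\sum_i\sqrt{x_iy_i}$ is the distance between $2\sqrt x$ and $2\sqrt y$ on the sphere of radius~$2$.
Let $\W$ be its quadratic Wasserstein distance, and let $\cV(p)=\la p,V\ra$.
The pair $(\cV,\W)$ is the gradient structure of the Replicator Equation used in~\cite{CMRS}.
Its energy-dissipation functional on curves $(p_t)_{t\in[0,\bar t]}$ is
\[
\cJ(p)=\cV(p_{\bar t})-\cV(p_0)+\frac12\int_0^{\bar t}|\dot p_t|_\W^2\,\rd t+\frac12\int_0^{\bar t}\la p_t,\Var\ra\,\rd t .
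\]
The integral of the squared speed is the supremum of $\sum_k\W^2(p_{t_k},p_{t_{k+1}})/(t_{k+1}-t_k)$ over partitions, and may be infinite.

Let $\kappa\to0$ along a sequence, and choose $N=N_\kappa\le\infty$ with $\kappa N\to\infty$.
Take any of the three models, with the weight $c_\kappa$, and write $\D_\kappa$ and $\cE_\kappa$ for its distance and energy.
Define $\cJ_\kappa$ as above, with $\cE_\kappa$, $\D_\kappa$ and $|\partial\cE_\kappa|^2$ in place of $\cV$, $\W$ and $\la\cdot,\Var\ra$.
Set $\eta=\sqrt\kappa+1/(\kappa N)$, which tends to zero.

\begin{theorem}\label{thm:det}
For any number of types and any smooth potential $V$, the following hold, with $C$ depending only on $V$.
\begin{enumerate}[(i)]
\item For all $p$ and $q$,
$\big|(\cE_\kappa-\cV)(p)-(\cE_\kappa-\cV)(q)\big|\le C\eta\,\D_\kappa(p,q)$.
\item For all $p$, $0\le|\partial\cE_\kappa|^2(p)-\la p,\Var\ra\le\kappa$.
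\item If $p_\kappa\wto p$ and $q_\kappa\wto q$, then $\liminf\D_\kappa(p_\kappa,q_\kappa)\ge\W(p,q)$.
\item If weakly continuous curves satisfy $p^\kappa_t\wto p_t$ for every $t$, then $\liminf\cJ_\kappa(p^\kappa)\ge\cJ(p)$.
\item Let $n=2$, and let $I\subset\Delta$ be a closed interval with non-empty interior, such that $b\ne0$ in this interior.
For all $p,q\in\cP(I)$ there are $p_\kappa\wto p$ and $q_\kappa\wto q$ with $\D_\kappa(p_\kappa,q_\kappa)\to\W(p,q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\tE$ we have $\kappa\le\sqrt{\kappa c_\kappa}$ and $\Var\le C\sqrt{c_\kappa}$.
So~\eqref{eq:taylor} becomes
\begin{equation}\label{eq:eta}
|L_N\varphi-b\cdot\nabla\varphi|\le C\eta\,\|\varphi\|_{C^2}\sqrt{c_\kappa},
\end{equation}
and both sides vanish at the vertices.
In particular $|c_\kappa+L_NV|\le C\eta\sqrt{c_\kappa}$.
Along an optimal path from $p$ to $q$, the left side of (i) equals $\big|\int_0^1\la m_s,c_\kappa+L_NV\ra\,\rd s\big|$.
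This proves (i).
Statement (ii) is the slope formula of Theorem~\ref{thm:evi}.

For (iii) we may assume that $\D_\kappa(p_\kappa,q_\kappa)\to\Lambda<\infty$.
Take optimal paths $(p^\kappa_s,m^\kappa_s)$.
The vector measures $j^\kappa_s=b\,m^\kappa_s$ are uniformly bounded, because $|b|^2\le c_\kappa$.
By~\eqref{eq:eta},
\[
\frac{\rd}{\rd s}\la p^\kappa_s,\varphi\ra=\la j^\kappa_s,\nabla\varphi\ra+O(\eta)\qquad\text{for }\varphi\in C^2 .
\]
Along a subsequence, $p^\kappa_s\wto p_s$ for every $s$ and $j^\kappa_s\,\rd s\wto j$.
The limit curve is weakly continuous, and $\partial_sp+\operatorname{div}j=0$ in $\R^n$.

For a continuous vector field $\xi(s,x)$ we have $2\sigma\,b\cdot\xi-\sum_ix_i\xi_i^2\le\sigma^2\Var$.
Therefore
\[
2\la j,\xi\ra-\iint\sum_ix_i\xi_i^2\,\rd p_s\,\rd s\le\Lambda^2 .
\]
By the Riesz theorem, $j_i=x_iw_i\,p_s\,\rd s$ with $\iint\sum_ix_iw_i^2\,\rd p_s\,\rd s\le\Lambda^2$.
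The superposition principle~\cite[Theorem~8.2.1]{AGS} provides a random absolutely continuous curve $Y$ with marginals $p_s$ and $\dot Y_i=Y_iw_i(s,Y)$.
Approximating $\sqrt{Y_i}$ by $\sqrt{Y_i+\delta}$ shows that $2\sqrt Y$ is an absolutely continuous curve on the sphere, with velocity $(\sqrt{Y_i}\,w_i)_i$.
Hence $\W^2(p,q)\le\mathbb{E}\,\mathsf d^2(Y(0),Y(1))\le\Lambda^2$.

For (iv), statements (i) and (ii) give
\[
\cJ_\kappa(p^\kappa)\ge\cV(p^\kappa_{\bar t})-\cV(p^\kappa_0)+\frac{1-C\eta}2\int_0^{\bar t}|\dot p^\kappa_t|^2_{\D_\kappa}\rd t+\frac12\int_0^{\bar t}\la p^\kappa_t,\Var\ra\,\rd t-C\eta\bar t .
\]
To bound the speed term, apply (iii) on a fixed partition and then take the supremum over partitions.
The other terms converge.

For (v), let $x$ and $y$ be interior points of $I$.
After exchanging them if necessary, $y=\phi_t$, where $\phi$ solves the Replicator Equation with $\phi_0=x$.
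Start the process at points $x_\kappa\to x$.
By~\eqref{eq:eta},
\[
\frac{\rd}{\rd u}\mathbb{E}|X_u-\phi_u|^2\le C\,\mathbb{E}|X_u-\phi_u|^2+C\eta ,
\]
so $\delta_{x_\kappa}P_u\wto\delta_{\phi_u}$ for every $u$.
By~\eqref{eq:speed},
\[
\limsup\D_\kappa(\delta_{x_\kappa},\delta_{x_\kappa}P_t)\le\int_0^t\sqrt{\Var(\phi_u)}\,\rd u=\mathsf d(x,y).
\]
The last equality holds because $\phi$ is monotone and has Shahshahani speed $\sqrt{\Var}$.
Convexity of $\D_\kappa^2$, applied to an optimal transport plan, extends this upper bound to measures with finite support in the interior of $I$.
These are dense in $(\cP(I),\W)$.
A diagonal argument and (iii) finish the proof.
\end{proof}

\begin{remark}
By (i), the energies converge to $\cV$, up to additive constants, on sets of bounded $\D_\kappa$-diameter.
No choice of energies can give global $\Gamma$-convergence for every $V$.
Indeed, suppose that the minimum of $V$ is attained at $x^*$ and at no vertex.
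Suppose that functionals $\mathcal F_\kappa$, non-increasing along the Kimura Equation, $\Gamma$-converge to $\cV$ on $\cP(\Delta)$.
Run a recovery sequence for $\delta_{x^*}$ until its transient mass is below $\kappa$.
A weak cluster point $q$ is carried by the vertices and satisfies $\cV(q)\le V(x^*)$, which is impossible.
\end{remark}

\section{Conclusion}\label{sec:concl}

Fixation does not prevent the Moran, Wright-Fisher and Kimura models from being gradient flows.
In the geometry used here, the conservation laws label the components at finite distance, and the energy is the expected weighted time left before fixation.
The construction needs no eigenfunction and no reversibility, and it passes through the successive losses of types.

Three questions remain.
The first is to identify the $\Gamma$-limit of $\D_\kappa$ for three or more types.
The second is to extend Theorem~\ref{thm:stab} to structured populations, whose state space only projects onto the simplex.
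The third is whether selection admits a principle as independent of the generator as that of Theorem~\ref{thm:shannon}.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BZ} J. Backhoff, X. Zhang, Reciprocal specific relative entropy between continuous martingales, arXiv:2602.14776.

\bibitem{BBV} A. Baradat, J.-D. Benamou, F.-X. Vialard, Martingale and signed diffusive optimal transport: geodesics and gradient flows, arXiv:2611.19210.

\bibitem{BCF} T. B\'arta, R. Chill, E. Fa\v{s}angov\'a, Every ordinary differential equation with a strict Lyapunov function is a gradient system, \emph{Monatsh. Math.} 166 (2012).

\bibitem{CCW} J. A. Carrillo, L. Chen, Q. Wang, An optimal mass transport method for random genetic drift, arXiv:2012.15527.

\bibitem{CM} J.-B. Casteras, L. Monsaingeon, Hidden dissipation and convexity for Kimura equations, arXiv:2209.15361.

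\bibitem{CMRS} F. A. C. C. Chalub, L. Monsaingeon, A. M. Ribeiro, M. O. Souza, Gradient flow formulations of discrete and continuous evolutionary models: a unifying perspective, \emph{Acta Appl. Math.} 171 (2021); arXiv:1907.01681.

\bibitem{CLW} C.-A. Chen, C. Liu, Y. Wang, On a modified random genetic drift model: derivation and a structure-preserving operator-splitting discretization, arXiv:2505.08969.

\bibitem{DS} S. Daneri, G. Savar\'e, Eulerian calculus for the displacement convexity in the Wasserstein distance, \emph{SIAM J. Math. Anal.} 40 (2008).

\bibitem{EK} S. N. Ethier, T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{GM} N. Gigli, J. Maas, Gromov-Hausdorff convergence of discrete transportation metrics, \emph{SIAM J. Math. Anal.} 45 (2013).

\bibitem{GKM} P. Gladbach, E. Kopfer, J. Maas, Scaling limits of discrete optimal transport, \emph{SIAM J. Math. Anal.} 52 (2020).

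\bibitem{HT} M. Huesmann, D. Trevisan, A Benamou-Brenier formulation of martingale optimal transport, \emph{Bernoulli} 25 (2019).

\bibitem{Lit} R. A. Littler, Loss of variability at one locus in a finite population, \emph{Math. Biosci.} 25 (1975).

\bibitem{LSW} C. Liu, J.-E. Sulzbach, Y. Wang, On a continuum model for random genetic drift: a dynamic boundary condition approach, arXiv:2309.09484.

\bibitem{Maas} J. Maas, Gradient flows of the entropy for finite Markov chains, \emph{J. Funct. Anal.} 261 (2011).

\bibitem{MRSS} D. Matthes, E.-M. Rott, G. Savar\'e, A. Schlichting, A structure preserving discretization for the Derrida-Lebowitz-Speer-Spohn equation based on diffusive transport, preprint, 2023.

\bibitem{MRS} D. Matthes, E.-M. Rott, A. Schlichting, Diffusive transport on the real line: semi-contractive gradient flows and their discretization, arXiv:2501.14527.

\bibitem{Mie} A. Mielke, Geodesic convexity of the relative entropy in reversible Markov chains, \emph{Calc. Var. Partial Differential Equations} 48 (2013).

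\bibitem{MS} M. Muratori, G. Savar\'e, Gradient flows and Evolution Variational Inequalities in metric spaces. I: structural properties, \emph{J. Funct. Anal.} 278 (2020); arXiv:1810.03939.

\bibitem{OW} F. Otto, M. Westdickenberg, Eulerian calculus for the contraction in the Wasserstein distance, \emph{SIAM J. Math. Anal.} 37 (2005).

\bibitem{SS} E. Sandier, S. Serfaty, Gamma-convergence of gradient flows with applications to Ginzburg-Landau, \emph{Comm. Pure Appl. Math.} 57 (2004).

\bibitem{Se} S. Serfaty, Gamma-convergence of gradient flows on Hilbert and metric spaces and applications, \emph{Discrete Contin. Dyn. Syst.} 31 (2011).

\bibitem{Sh} S. Shahshahani, A new mathematical framework for the study of linkage and selection, \emph{Mem. Amer. Math. Soc.} 17 (1979), no.~211.

\end{thebibliography}

\end{document}
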